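# Faster Sampling Does Not Make Predictor-Corrector Collision Avoidance Safe under Limited Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Predictor-Corrector for Collision Avoidance (PCCA) when each agent includes only the agents it sees in its quadratic program. For two agents, the barrier violation of PCCA is known to vanish with the sampling time. We show that no finite sensing range extends this guarantee to a crowd. Consider planar double integrators with the unit-delay estimator, safety distance $r$, and any common range $R\ge 3r$. We construct $O(R^2/r^2)$ agents with zero baseline controls that, from an open set of admissible states, lose a distance of order $r^3/R^2$ at every sufficiently small sampling time. Suppose next that two agents also see the half-plane ahead of them. Then, for all but countably many such $R$, a fixed slow scenario brings their centers as close as desired, again at every sufficiently small sampling time. Neither agent takes evasive action, so in this second setting no radius margin is sufficient.

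## I. Introduction

A host agent that cannot communicate with the surrounding targets has to infer how much of the avoidance effort they will contribute. The PCCA controller of Santillo and Jankovic [1] does this with a control barrier function (CBF) quadratic program (QP) over the accelerations of all agents. The host applies its own component of the solution. Its errors in predicting the other components enter the next QP as disturbance estimates.

For two agents, and under boundedness assumptions, [1] proves that the estimates are bounded and that the barrier violation is of the order of the sampling time $\Delta t$. Its authors suggest that both properties may hold for more agents. In [2] they prove feasibility for any number of agents and report finding no multi-agent violation beyond sampling accuracy, while noting that a general proof is missing.

Both papers let every agent see every other. In a large crowd this is ruled out by sensor range and by the size of the QP. Distant agents can safely be ignored in some other designs, including barrier certificates when they are feasible [3] and contingency model predictive control [4]. A variant of PCCA for highway merging is reported to need only a finite communication range [5]. One might therefore expect planar PCCA to keep its guarantee whenever the range is large compared with the braking distance.

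We show that it does not. Agents with slightly different views can each conclude that their neighbors are about to yield, and observing that the neighbors have not yielded does not change this conclusion. All agents in our constructions run PCCA with a unit delay, and all start from an admissible state. The results are these:

1. For every common range $R\ge3r$, a contracting ring of agents loses a distance of order $r^3/R^2$ at all sufficiently small $\Delta t$, and its estimates grow at least like $1/\Delta t$. Both properties proved in [1] for two agents thus fail, on an open set of initial states (Theorem 1).
2. Let two agents also see everything ahead of them. For all but countably many $R\ge3r$, this small violation can be turned into an almost complete overlap of those two agents. The scenario and its duration do not depend on $\Delta t$ (Theorem 2).

To our knowledge, these are the first such lower bounds for PCCA with limited views. They do not contradict the expectation of [1] for agents that all see one another, and they do not address the merging model of [5].

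We borrow the reading of QP multipliers as contact forces from crowd models such as [6]. Solving overlapping local problems and keeping only one's own component also resembles the restricted additive Schwarz method [7].

Section II reviews the controller. Section III contains the constructions and proofs. Section IV gives a small example that can be solved exactly.

**Notation:** Lengths are measured in units of $r$, so $r=1$. The Euclidean norm is $|\cdot|$. The maximum norm over agents or pairs, and the operator norm it induces, are written $\|\cdot\|$. For $B$ of full row rank, $B^\dagger=B^T(BB^T)^{-1}$ and $\Pi=I-B^\dagger B$. Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on the barrier gains.

## II. The Predictor-Corrector Controller

The agents obey $\ddot X_i=u_i\in\mathbb R^2$, with $u_i$ held constant between the samples $t_k=k\Delta t$. For a pair at distance $d$, let $h=d^2-1$. Fix gains $l_1=\lambda_1+\lambda_2$ and $l_0=\lambda_1\lambda_2$, where $\lambda_1\ge\lambda_2>0$. A state is *admissible* if $h\ge0$ and $\dot h+\lambda_2h\ge0$ for every pair.

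For accelerations $z_j,z_l$, the constraint $\ddot h+l_1\dot h+l_0h\ge0$ reads
$$
\frac{(X_j-X_l)^T(z_j-z_l)}{d}\ \ge\ m:=-\frac{|\dot X_j-\dot X_l|^2}{d}-l_1\dot d-\sigma(d),\qquad \sigma(d)=\frac{l_0(d^2-1)}{2d}. \tag{1}
$$
We call the left side the *elongation* of the pair and $m$ its *demand*. For a set of pairs we write (1) as $Bz\ge m$.

The *view* of host $i$ consists of itself and the targets it sees. Let $y_{ii}=u_{0i}$ be its baseline control and $y_{ij}=\hat w_{ij}$ its estimate for target $j$. Let $z_{ij}$ be the control it computes for $j$ plus $\hat w_{ij}$, with $\hat w_{ii}=0$. In these variables the controller of [1] is as follows.

**PCCA QP** (for agent $i$): Find the vector $z_i(k)$ closest to $y_i(k)$ that satisfies (1) for all pairs in the view. Apply $u_i(k)=z_{ii}(k)$ and update
$$
y_{ij}(k+1)=y_{ij}(k)+u_j(k)-z_{ij}(k),\qquad j\ne i. \tag{2}
$$

Estimates start at zero, either at $t=0$ or when the target enters the view, and are discarded when it leaves. If the baseline is zero, (2) also holds for $j=i$.

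We identify solutions by the optimality conditions. A feasible $z_i$ is the unique solution if $z_i-y_i=B^T\mu$, where $\mu\ge0$ is supported on constraints that hold with equality. In particular, a solution computed from some of the constraints is the true solution if it satisfies the rest.

## III. Interacting Agents with Limited Views

Let each agent see those within distance $R\ge3$. Take an integer $M$, put $\alpha=\pi/M$, and assume $R^2\alpha\le\gamma$, where $\gamma$ is a small absolute constant.

The *reference ring* $\bar X$ has $M$ inner agents at angles $2j\alpha$ and $M$ outer agents at angles $(2j+1)\alpha$. Their respective radii are
$$
\rho=\frac1{2\sin\alpha},\qquad \rho'=\frac{\sin(\pi/6+\alpha)}{\sin\alpha}.
$$
Consecutive inner agents are at distance 1 and form a *link*. Each outer agent completes an equilateral triangle on a link, and its two sides are *rungs*. Consecutive outer agents are at distance $2\sin(\pi/6+\alpha)\ge1+\alpha$. All other distances exceed $3/2$.

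We express the vectors of each agent in its own tangential and outward coordinates. Setting $\alpha=0$ then gives a *straight strip* of height $H=\sqrt3/2$.

A target at angle $2s\alpha$ from the host has *offset* $s\in\frac12\mathbb Z$. In the strip, the distance from the host grows by more than $1/4$ with each half step beyond $|s|=1$. For $|s|\le2R$, the ring distances differ from these by $O(R\alpha)$. Hence a view consists of the offsets $|s|\le J$, for some $J$ with $\max\{5/2,R/2\}\le J\le2R$.

Let $\mathcal T_i$ consist of all links in the view of $i$ and, for each outer target, the rung that leads toward the host. These edges form a tree. An inner host lies on two of its rungs, while an outer host lies on none of its edges. Let $\bar B_i$ be the matrix of $\mathcal T_i$ at $\bar X$.

**Lemma 1.** For small enough $\gamma$ there is $g\in[cR^2\alpha,CR^2\alpha]$ with the following properties. Let $\bar m$ equal $1$ on links and $g$ on rungs, and write $\zeta_i=\bar B_i^\dagger\bar m=\bar B_i^T\mu_i$.

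1. If $B,B'$ are matrices of $\mathcal T_i$ within $c/R$ of $\bar B_i$, then
$$
\|\Pi\|\le C,\quad \|B^\dagger\|\le CR,\quad \|\Pi-\Pi'\|\le CR\|B-B'\|,\quad \|B^\dagger-B'^\dagger\|\le CR^2\|B-B'\|.
$$
The same bounds hold for the transposes.
2. We have $\zeta_{ii}=0$ and $\|\zeta_i\|\le CR$. The multipliers $\mu_i$ are at least $g$ on rungs and at least $cR$ on links. Under $\zeta_i$, visible rungs outside $\mathcal T_i$ have elongation at least $g+1/5$, and consecutive outer agents have elongation at least $-1$.
3. Put $|(a,b)|_*=\max\{|a|,10|b|\}$. If $i$ is inner and $\xi$ vanishes on outer agents, then $|(\bar\Pi_i\xi)_i|_*\le0.95\max_j|\xi_j|_*$.

**Proof: Part 1** – Start with the strip. In the kernel of $B$, all inner agents have the same tangential component $A$. If an inner agent has normal component $\nu$, an attached outer agent has component $\pm A/2+H\nu$ along its rung.

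In the least-squares problem defining $\Pi\xi$, all variables except $A$ can thus be eliminated locally. This makes $A$ a combination of the $O(R)$ entries of $\xi$ with coefficients $O(1/R)$, so $\|\Pi\|\le C$.

Summing along the tree gives a solution of $Bz=m$ with $\|z\|\le CR\|m\|$. Applying $I-\Pi$ to it bounds $B^\dagger$. Next, $\mu=B^{\dagger T}\xi$ solves $B^T\mu=(I-\Pi)\xi$. Summing this equation over one side of an edge gives $\|\mu\|\le CR\|\xi\|$.

To leave the strip, use the differentiation formulas [8]
$$
d\Pi=-B^\dagger\,dB\,\Pi-(B^\dagger\,dB\,\Pi)^T,\qquad dB^\dagger=-B^\dagger\,dB\,B^\dagger+\Pi\,dB^TB^{\dagger T}B^\dagger .
$$
The tree has bounded degree, so $\|dB^T\|\le C\|dB\|$. Let $Z$ be the largest of $1$, $\|\Pi\|$, $\|B^\dagger\|/R$ and $\|B^{\dagger T}\|/R$. The formulas give $|dZ|\le CRZ^3\|dB\|$. Hence $Z$ stays bounded within distance $2c/R$ of the strip matrix, and the formulas give the Lipschitz bounds there. The matrix $\bar B_i$ is within $O(\alpha)$ of the strip matrix.

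**Part 2** – For the strip with $g=0$, the solution is explicit. The inner agent at offset $s$ has acceleration $(s,-2H|s|/7)$. A tree rung at this agent has multiplier $2|s|/7$, and its outer agent has acceleration $(s/7,\,2H|s|/7)$. The tangential components sum to zero.

The multiplier of a link is the magnitude of the sum of the tangential components beyond it. It is at least $cR$, and it lies between $cR^2$ and $CR^2$ next to an inner host. A rung outside the tree, with inner agent at offset $s$, has elongation at least $|s|/2\ge1/4$. Consecutive outer agents have nonnegative elongation.

By Part 1, passing to the ring changes $\zeta_i$ by $O(\gamma)$. Adding the rung demand $g$ changes it by $O(g)$, because this demand can be met by moving only the outer agents. A rung multiplier is the component of $\zeta_i$ along the rung at its outer agent, so it changes by $O(\gamma+g)$. Link multipliers change by $O(R(\gamma+g))$.

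It remains to choose $g$. An outer host has $\zeta_{ii}=0$ for every $g$. For an inner host, symmetry gives $\zeta_{ii}=(0,\nu)$. With $H_\alpha=\sin(\pi/3-\alpha)$, the multipliers at the host satisfy
$$
\nu=2\mu_{\rm link}\sin\alpha-2H_\alpha\mu_{\rm rung},\qquad \mu_{\rm rung}-H_\alpha\nu=g .
$$
Thus $\nu$ has the sign of $\mu_{\rm link}\sin\alpha-gH_\alpha$. By continuity it vanishes at some $g\in[cR^2\alpha,CR^2\alpha]$, and there $\mu_{\rm rung}=g$. All other rung multipliers are at least $1/7-O(\gamma)$.

**Part 3** – In the strip, write $\xi_j=(a_j,b_j)$. Suppose the view has $n$ inner agents. Of those other than the host, $n'\ge n-3$ carry a tree rung. The elimination in Part 1 gives
$$
(\Pi\xi)_i=\left(\frac{\sum a_j-\frac{2H}{7}\sum'\operatorname{sgn}(s_j)\,b_j}{n+n'/7+1/2},\ \ \frac25\,b_i\right),
$$
where $\sum'$ runs over these $n'$ agents. The denominator is at least $8n/7$, so the gain in $|\cdot|_*$ is below $0.9$. Passing to the ring adds $O(R\alpha)$. ▽

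The identity $\zeta_{ii}=0$ says that, under the demand $\bar m$, every host assigns all the effort to others. We now find a motion that produces this demand.

Let $\omega_j=-\bar X_j$ for inner agents. For outer agents, let $\omega_j$ be $-\bar X_j$ plus $(1-g)/H$ times the outward unit vector. The elongations of $\omega$ on links and rungs are $-\bar m$, and $|\omega_j-\omega_l|\le4|\bar X_j-\bar X_l|$ for all pairs. Define
$$
t_*=\frac1{\lambda_2}+\frac1{2\lambda_1},\qquad \varphi(t)=l_1+l_0(t-t_*)=\frac{\lambda_2}2+l_0t,\qquad e(t)=X(t)-\bar X-\varepsilon(t-t_*)\omega .
$$
Let $\Gamma$ be the smallest difference, in absolute value, between $R$ and a pairwise distance in $\bar X$.

**Proposition 1.** There are $c_0,\Delta t_0>0$, depending only on the gains, such that the following holds. Let all baselines be zero, let $\Delta t\le\Delta t_0$, and suppose
$$
\varepsilon\varphi(T)\le c_0\alpha,\qquad R^2\varepsilon\varphi(T)^2\le c_0,\qquad R\varepsilon\varphi(T)\le c_0\Gamma . \tag{3}
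$$
If $\|e(0)\|+\|\dot e(0)\|<R^2\varepsilon^2$, then the initial state is admissible. On $[0,T]$ the outer agents apply zero control, and
$$
\|e\|+\|\dot e\|+\|z_i-\varepsilon\varphi\zeta_i\|\le C\beta,\qquad \beta(t):=R^2\varepsilon^2\varphi(t)^2, \tag{4}
$$
where the last term on the left is taken at the samples.

**Proof: Part 1** – We first prove (4) for an auxiliary closed loop. In it, host $i$ imposes only the constraints of $\mathcal T_i$, as equalities, so $z_i=\Pi_iy_i+B_i^\dagger m$. An outer host then applies zero control.

Assume inductively that $\|e\|,\|\dot e\|\le\varepsilon$ up to $t_k$, and that $\|z_i-\varepsilon\varphi\zeta_i\|\le\varepsilon$ at earlier samples. Since $\zeta_{ii}=0$, the earlier controls are at most $\varepsilon$. Put $\eta=l_0e+l_1\dot e$. Expanding (1) on links and rungs gives
$$
m=\varepsilon\varphi\bar m-\bar B\eta+O(\varepsilon^2\varphi^2). \tag{5}
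$$
We also have
$$
\|B_i(k)-\bar B_i\|\le C\varepsilon\varphi,\qquad \|B_i(k)-B_i(k-1)\|\le C\varepsilon\Delta t,\qquad \|y_i(k)\|\le CkR\varepsilon\varphi .
$$
By (2), $\Pi_i(k-1)y_i(k)=\Pi_i(k-1)u(k-1)$. Therefore
$$
z_i(k)=\Pi_i(k-1)u(k-1)+B_i(k)^\dagger m(k)+[\Pi_i(k)-\Pi_i(k-1)]y_i(k).
$$
Use Lemma 1(1) and $k\Delta t\le\varphi/l_0$ to obtain
$$
z_i(k)=\varepsilon\varphi\zeta_i+\bar\Pi_iu(k-1)-(I-\bar\Pi_i)\eta(k)+O(\beta). \tag{6}
$$
This also holds at $k=0$, with $u(-1)=0$.

Let $p=u+\eta$. Then $p(0)=O(\beta)$. For outer agents $e$ is affine in time, so $p=O(\beta)$ throughout. For an inner agent, the host component of (6) is
$$
p_i(k)=\big(\bar\Pi_i[\,p(k-1)+\eta(k)-\eta(k-1)\,]\big)_i+O(\beta).
$$
Lemma 1(3) now gives, with suprema over $[0,t_k]$,
$$
\sup\|p\|\le C\beta(t_k)+C\Delta t\,\sup(\|\dot e\|+\|u\|).
$$
On the other hand, $\ddot e=p(k)-l_1\dot e(t_k)-l_0e(t_k)$ between samples. The transition matrix of this system is $I+\Delta t\,F+O(\Delta t^2)$ with $F$ Hurwitz. Its gain is therefore bounded uniformly for small $\Delta t$:
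$$
\sup(\|e\|+\|\dot e\|+\|u\|)\le C\beta(0)+C\sup\|p\|.
$$
For small $\Delta t_0$, these two estimates and (6) give (4). The bounds on $e$ and $\dot e$ extend to $t_{k+1}$. Since $\beta\le c_0\varepsilon$, a small $c_0$ closes the induction.

**Part 2** – We check that the auxiliary loop is PCCA. Distances change by a relative amount $O(\varepsilon\varphi)$, so the last condition in (3) keeps the views fixed.

Put $\theta=R^2\varepsilon\varphi(T)\le Cc_0g$ and $\Phi_k=\varepsilon\sum_{j\le k}\varphi(t_j)$. By (2) and (4),
$$
z_i(k)-y_i(k)=z_i(k)+\sum_{j<k}\big(z_i(j)-u(j)\big)=\Phi_k\big(\zeta_i+O(\theta)\big).
$$
The multipliers are thus $\Phi_k(\mu_i+O(\theta))$ on rungs and, by Lemma 1(1), $\Phi_k(\mu_i+O(R\theta))$ on links. They are positive for small $c_0$. The remaining constraints hold as well:

- On a rung outside $\mathcal T_i$, the elongation exceeds the demand by at least $\varepsilon\varphi(1/5-O(\theta))$.
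- Consecutive outer agents have demand at most $-c\alpha$ and elongation at least $-C\varepsilon\varphi\ge-Cc_0\alpha$.
- All other pairs have demand at most $-c$, while $\|z_i\|\le CR\varepsilon\varphi\le Cc_0$.

Finally, at $t=0$ the links and rungs have $d-1=\varepsilon(t_*\bar m+O(\theta))$ and $\dot d=-\varepsilon(\bar m+O(\theta))$. They are admissible because $\lambda_2t_*>1$. All other pairs have $d\ge1+\alpha/2$ and $|\dot d|\le C\varepsilon d$, and are admissible too. ▽

**Theorem 1.** Let $R\ge3$ and $0<v\le1$, and let every agent see exactly those within distance $R$. There are at most $CR^2$ agents with zero baselines, and a nonempty open set of admissible initial states, such that for every $\Delta t\le\Delta t_0$:

1. All speeds are at most $v$ on $[0,t_*+1]$.
2. At time $t_*+1$, two agents are at distance at most $1-cv/R^2$.
3. By that time, some estimate has magnitude at least $cv/(R^2\Delta t)$.

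**Proof:** We first choose $\alpha=\pi/M$ in $[\gamma/(2R^2),\gamma/R^2]$ so that $\Gamma\ge c/R$. With $f_s=\sin(s\alpha)/\sin\alpha$, the inner–inner, outer–outer and mixed distances at offset $s>0$ are
$$
f_s,\qquad 2\sin(\tfrac\pi6+\alpha)f_s,\qquad \Big[(H-\tfrac12\tan\tfrac\alpha2)^2+2\sin(\tfrac\pi6+\alpha)f_s^2\Big]^{1/2}.
$$
Only boundedly many of these come within $1/10$ of $R$, and they have $s\ge5/2$ comparable to $R$.

The $\alpha$-derivative of the first is $-\frac13(s^3-s)\alpha(1+O(s^2\alpha^2))$. The derivatives of the other two are at least $cs$. So each is monotone, with slope at least $c\gamma R$ in magnitude. It lies within $\Gamma_0$ of $R$ only on an interval of length $O(\Gamma_0/(\gamma R))$. The numbers $\pi/M$ have spacing $O(\alpha^2)$. One of them therefore avoids all these intervals when $\Gamma_0$ is a small multiple of $\gamma^2/R$.

Now take $T=t_*+1$ and $\varepsilon=c_1v/R^2$, with $c_1$ small. Then (3) holds, and the speeds are $O(\varepsilon/\alpha)\le v$. By (4), each link has length at most $1-\varepsilon+CR^2\varepsilon^2\le1-\varepsilon/2$ at time $T$. For a link $\{i,j\}$ we have $|\zeta_{ij}|\ge1/2$ and $\hat w_{ij}(k)=-\Phi_{k-1}(\zeta_{ij}+O(\theta))$, which gives the last claim. ▽

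**Remark 1.** Late detection plays no part here. The views never change, and agents that do not see each other satisfy their mutual constraint strictly. If instead all agents saw one another, (2) would give $y_i\equiv0$, and PCCA would coincide with the sampled centralized controller.

A margin of order $R^{-2}$ would absorb the loss in this ring. However, the estimates store the accumulated violation, and it can be released elsewhere. We show this for agents that all have range $R$, two of which also carry a forward-looking sensor of unlimited range.

**Theorem 2.** Let $0<\delta<1$. For every $R\ge3$ outside a countable set, there are finitely many agents, an admissible initial state, smooth baselines $u_{0i}(t)$, and $T,\Delta t^*>0$ with the following properties.

1. Two agents $P,Q$ face each other. Each sees everything within distance $R$ and everything in the half-plane ahead of it. Every other agent sees exactly those within distance $R$.
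2. For every $\Delta t\le\Delta t^*$, both $P$ and $Q$ apply their baselines unchanged on $[0,T]$, and $|X_P(T)-X_Q(T)|\le\delta$.

Only four baselines are nonzero. All speeds and baselines can be made arbitrarily small.

**Proof: Part 1** (the scenario) – We describe the right half. The left half, which contains $P$ and $P'$, is its reflection through the origin.

Choose $W\ge R+1$ with $\sigma(W)\ge12l_0/\delta$, and an integer $L>R+3$. Place a *row* of $L$ agents at rest at $(3W+j,0)$, $j=0,\dots,L-1$. Call the first two $Q$ and $Q_1$, and the last one $S$. Place $Q'$ at rest at $X_Q+(1+\delta_1)a$, where $a=(1/3,\sqrt8/3)$.

Beyond the row, place the ring of Proposition 1 with $e(0)=\dot e(0)=0$. Its center is on the axis, and an outer agent $O$ faces $S$. Give the ring a uniform translation so that $O$ is at distance $1+\varepsilon K(t+1)$ from $S$. This does not affect the constraints within the ring.

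We exclude those $R$ that equal a ring–ring or ring–row distance at $\varepsilon=0$ for some $M$. This is a countable set. For the other $R$ and small $\varepsilon$, visibility within such pairs does not change.

The baselines of $Q$ and $Q'$ prescribe five stages.

1. Both wait until the time $T_1$ at which $\varepsilon\int_0^{T_1}\varphi=\Theta:=c_0/(4l_0R^2)$.
2. They advance together toward the origin by $\delta_0$, and wait again.
3. They advance together until $Q$ is at $(1,0)$.
4. Agent $Q'$ moves along $a$ to distance $W$ from $Q$.
5. They advance together until $Q$ is at $(\delta/4,0)$.

Each move is smooth, monotone, and from rest to rest. Its acceleration points along the motion for the first half of the distance. We dilate the moves in time until their speeds and accelerations are negligible against the strict inequalities below.

The order of the choices matters. We first fix the durations of stages 4 and 5, then $K$, then $\alpha$, then $\delta_0$. Next come the durations of stages 2 and 3, then $\delta_1\ll\delta_0$, then $\varepsilon$, and last $\Delta t^*$. Sampling changes the prescribed motions by $O(\Delta t)$, with constants depending on the earlier choices. We write $o(1)$ for quantities that vanish as $\varepsilon\to0$, uniformly in small $\Delta t$.

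The total time satisfies $T=T_1+O(1)=O(\varepsilon^{-1/2})$ and $R^2\varepsilon\varphi(T)^2\to c_0/2$. Hence (3) holds for small $\varepsilon$. The initial state is admissible: the ring is covered by Proposition 1, the row and $Q'$ are at rest, $O$ recedes from $S$, and all other pairs have fixed positive gaps and speeds $o(1)$.

We will exhibit the solution of every QP along the motion in which the rings follow Proposition 1 and all other agents follow their baselines. By induction over the samples, this motion is then the closed loop.

**Part 2** (a recursion for the estimates) – Consider a set $E$ of pairs of targets whose matrix $B(k)$ has independent rows. Run (2) with only these constraints. Drop the host index and put $x=z-y$. Then
$$
z(k)=u(k-1)+x(k)-x(k-1). \tag{7}
$$
So $x(k)$ is the shortest vector with $B(k)[x(k)-x(k-1)-f(k)]\ge0$, where
$$
f(k)=B(k)^\dagger[m(k)-B(k)u(k-1)].
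$$
The optimality conditions identify $x(k)$ with the projection of $x(k-1)+f(k)$ onto the cone $\{B(k)^T\mu:\mu\ge0\}$. This is an instance of Moreau's decomposition [9]. It follows that
$$
|z(k)-u(k-1)|\le|f(k)|+C_E\,|x(k-1)|\,\|B(k)-B(k-1)\|, \tag{8}
$$
$$
|x(k)|\le|x(k-1)|+C_E\,\big|[m(k)-B(k)u(k-1)]_+\big|. \tag{9}
$$
Here $C_E$ depends only on the size of $E$ and a lower bound for the singular values of $B$. Inequality (8) uses nonexpansiveness of the projection. Inequality (9) uses $|x(k)|^2=x(k)^T[x(k-1)+f(k)]$.

**Part 3** (the short-range views) – Consider any host other than $P$ and $Q$. We claim that $x=0$ on all agents outside the rings, so that their predicted accelerations are current or previous baselines, or zero on entry into the view.

For a ring host, we use the solution of Proposition 1 on its ring targets.

For a row host, let $E$ consist of the links and rungs it sees. These belong to a piece of the ring of size $O(R)$. Their rows are independent even at $\alpha=0$, because each outer agent has at most two nonparallel rungs and the links form paths. Thus $C_E$ is bounded independently of small $\alpha$. By (5), (9) and (8), $\Delta t\,|x|\le C_R$ and $|z|\le C_R\varepsilon\varphi$, where $C_R$ does not depend on $\alpha$ or $K$. The bound on $z$ also holds for ring hosts.

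The demand of $\{O,S\}$ is at most $-K\varepsilon\varphi/2$. Choosing $K>2C_R$ makes this constraint hold in all these views. Every pair that contains a ring agent and has not yet been treated is at distance at least $1+\alpha/2$, and its constraint holds for small $\varepsilon$ and slow moves.

Consecutive resting row agents satisfy (1) with equality. The pair $\{Q,Q_1\}$ has nonpositive demand and nonnegative elongation until its gap exceeds $\delta_0/3$. After that, slowness suffices. The pair $\{Q,Q'\}$ has demand $-\sigma(1+\delta_1)$ and elongation $O(\Delta t)$ in stages 1–3. In stage 4 it is handled like $\{Q,Q_1\}$.

All remaining pairs, apart from the reflections of these, have a fixed positive gap, except $\{P,Q\}$ in stage 5. At that point no other agent sees $P$ or $Q$. This proves the claim. The same check covers the agents of its own half that $P$ or $Q$ sees.

**Part 4** (the view of $P$ in stage 1) – From here on, constants may depend on $\alpha$ and $L$. Let $E$ consist of all links and rungs of the right ring, the pair $\{O,S\}$, and the consecutive pairs of the right row.

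These rows are independent. Indeed, if $B^T\mu=0$, then $\mu$ vanishes successively along the row, on the rungs, and on the links. The same argument applies after adding $\{Q,Q'\}$.

By (8) and (9), $z=o(1)$ in stage 1, so the constraints outside $E$ hold.

Extend $\bar m$ by $-K$ on $\{O,S\}$ and by $0$ on the row. Then $m-Bu=\varepsilon\varphi\bar m+O(\varepsilon)$. Let $\bar x(k)$ be the shortest vector with $B(k)\bar x(k)\ge\bar m$. It is Lipschitz in $B(k)$, since the dual problem is a strongly convex QP on an orthant. The cone projection of Part 2 sends
$$
\Phi_{k-1}\bar x(k)+\varepsilon\varphi(t_k)B(k)^\dagger\bar m\quad\text{to}\quad\Phi_k\bar x(k).
$$
As $\Phi_k\Delta t$ is bounded, nonexpansiveness shows that $|x(k)-\Phi_k\bar x(k)|$ grows by $O(\varepsilon)$ per sample. Since $\varepsilon T_1\to0$, at the end of stage 1 we have
$$
\Delta t\,x=\Theta\bar x+o(1), \tag{10}
$$
where $\bar x$ is the shortest vector for the geometry at $\varepsilon=0$.

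We next bound $\bar x_Q$ from below. For the closed ring alone, the shortest feasible vector is radial by symmetry. The link constraints force its inner value to be at least $\rho$. The rung constraints then force its outer value to be at least $\rho H_\alpha/H\ge\rho/2$.

Now include the row, and let $\ell$ be the component of $\bar x_O$ toward the origin. By minimality, every row agent has $\bar x_j=(-q,0)$ with $q=(\ell-K)_+$. The multiplier of $\{O,S\}$ is $Lq$. The ring part of $\bar x$ is therefore the projection of a vector of length $Lq$ onto the feasible set of the ring. Comparing it with the projection of zero gives $\ell\ge\rho/2-Lq$. Hence
$$
q\ge\frac{\rho/2-K}{L+1}. \tag{11}
$$
Since $K$, $L$ and $\Theta$ do not depend on $\alpha$, a small $\alpha$ makes $\Theta q$ as large as we wish.

**Part 5** (stages 2 and 3) – Add $\{Q,Q'\}$ to $E$. Its row is the constant functional $bz=a^T(z_{Q'}-z_Q)$. By (10), $\Delta t\,bx=\Theta q/3+o(1)$ at the start of stage 2. By (7) and feasibility, $bx$ decreases by at most $\sigma(1+\delta_1)\le l_0\delta_1$ per sample while $Q$ and $Q'$ move together. For small $\delta_1$ and $\varepsilon$, therefore,
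$$
\Delta t\,bx\ge\Theta q/3-1\qquad\text{throughout stages 2 and 3.} \tag{12}
$$

In stage 2, the positive part of $m-Bu$ is $o(1)$. By (9), $\Delta t\,|x|\le\Theta|\bar x|+1$. By (8), $z=O(\delta_0)$, so the constraints outside $E$ hold if $\delta_0$ is small.

During the wait in stage 2, suppose the multiplier of $\{Q,Q_1\}$ is positive. That constraint is then tight, and (7) shows that the elongation of $x$ on this pair falls by at least $l_0\delta_0/3$ per sample. The bound on $\Delta t\,|x|$ limits how long this can last, independently of $\delta_1$, $\varepsilon$ and $\Delta t$. We make the wait longer than this limit. At a sample where the multiplier is zero, we delete $\{Q,Q_1\}$ from $E$.

The problem now splits. On the ring and the rest of the row, (8) and (9) give $z=o(1)$ until time $T$. On the pair $\{Q,Q'\}$, put $\kappa(k)=bu(k-1)-m(k)\ge0$. As long as $bx$ stays positive,
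$$
z_Q=u_Q(k-1)+\tfrac12\kappa a,\qquad z_{Q'}=u_{Q'}(k-1)-\tfrac12\kappa a,\qquad bx(k)=bx(k-1)-\kappa. \tag{13}
$$
Until the end of stage 3 we have $\kappa\le l_0\delta_1\ll\delta_0$. So the deleted constraint holds, and so do all the others.

**Part 6** (stages 4 and 5) – Now $\kappa$ is arbitrarily close to $\sigma(d')$, where $d'\le W$ is the distance from $Q$ to $Q'$. Hence $\Delta t\sum\kappa$ over these two stages is at most a constant $I$ that does not depend on $\alpha$. By (11), we can choose $\alpha$ so that $\Theta q/3>I+1$. Then (12) keeps $bx$ positive, and (13) holds until time $T$.

Consider a pair that contains $Q$ or $Q'$, other than $\{Q,Q'\}$ and $\{P,Q\}$. Up to sampling errors, its distance is at least $\max\{2,d'\}$. Its other member has negligible predicted acceleration. Its constraint holds because
$$
\sigma(\max\{2,d'\})-\tfrac12\sigma(d')\ge\tfrac12\sigma(2)>0 .
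$$
For $\{P,Q\}$, (13) gives elongation $\kappa/6$ up to negligible terms. In stage 4 its demand is negative. In stage 5 its distance is at least $\delta/3$, so its demand is at most $3l_0/(2\delta)$ up to negligible terms, while $\sigma(W)/6\ge2l_0/\delta$.

Thus every constraint in the view of $P$ holds with no multiplier on $P$, and $P$ applies its baseline. By symmetry, so does $Q$. Their final distance is $\delta/2+O(\Delta t)\le\delta$. ▽

**Remark 2.** Agents of physical radius $r_0$ collide when their normalized distance falls below $2r_0/r$. Taking $\delta<2r_0/r$ defeats any prescribed radius margin. During the final approach, each of $P$ and $Q$ predicts at every sample that the other will accelerate away.

## IV. An Explicit Example

The constants above have not been optimized. The following example uses prescribed views, rather than a sensing radius, and shows a sizable violation with few agents.

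**Example 1** (Five Rays and a Center). Take $l_0=6$ and $l_1=5$, as in [1], and zero baselines. One agent rests at the origin. Each of five equally spaced rays carries three agents at radii $d$, $d+1$, $d+2$, moving inward at speed $0.02$ from $d=2$. The center sees everyone. An agent on a ray sees everyone except the innermost agents of the two far rays, which lie behind the center.

Suppose nobody accelerates. The demand $m$ between the center and an innermost agent increases with time, and it stays below $0.94$ while $d\ge0.87$. While $m\le0$, all QP solutions are zero. Afterward they are as follows.

- The center predicts outward acceleration $m$ for all the others, and zero for itself.
- A ray agent predicts outward acceleration $p=m/(1+6\cos^2 72^\circ)\approx0.64m$ for the six agents on the two adjacent rays. It predicts that the center accelerates away from its own ray at $6p\cos72^\circ\approx1.18m$. All other predictions are zero.

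The multipliers along a loaded ray are proportional to $3,2,1$, and (2) only accumulates positive multiples of them. The constraint between the center and the host's own ray holds because $1.18m>m$. Adjacent innermost agents have negative demand and nonnegative elongation. Apart from consecutive agents on a ray, whose constraints hold with equality, all other pairs are at distance at least $1.65$. They have demand below $-2.9$ and elongation above $-2m$.

These are therefore the QP solutions, and nobody accelerates. For every $\Delta t$, the distance to the center falls to $0.87$. This is a 13% loss, whereas the radius margin used for two agents in [1] is about 1%.

## V. Conclusions

The two-agent guarantee of PCCA does not extend to planar crowds with any finite common sensing range $R\ge3r$. For the unit-delay implementation, the required margin is at least of order $r^3/R^2$, however fast the sampling. When two agents also see the half-plane ahead, no margin suffices for generic $R$. A multi-agent safety theorem for PCCA therefore has to assume more about the views than a minimum range. We have not determined whether a complete overlap can be forced, in a time independent of $\Delta t$, when all views are discs of the same radius.

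## References

[1] M. Santillo, M. Jankovic, "Collision Free Navigation with Interacting, Non-Communicating Obstacles," arXiv:2008.12092, 2020.

[2] M. Jankovic, M. Santillo, "Collision Avoidance and Liveness of Multi-agent Systems with CBF-based Controllers," arXiv:2012.10261, 2020.

[3] L. Wang, A. D. Ames, M. Egerstedt, "Safety Barrier Certificates for Collisions-Free Multirobot Systems," *IEEE Trans. Robotics*, vol. 33, pp. 661–674, 2017.

[4] M. Studt, G. Schildbach, "Provably Safe Decentralized Contingency MPC under State-Only Information and Limited Sensing for Nonlinear Multi-agent Systems," arXiv:2608.30874, 2026.

[5] S. Rajakumar Deshpande, M. Jankovic, "Decentralized Merging Control of Connected and Automated Vehicles to Enhance Safety and Energy Efficiency using Control Barrier Functions," arXiv:2510.24871, 2025.

[6] B. Maury, J. Venel, "A Discrete Contact Model for Crowd Motion," *ESAIM: Math. Model. Numer. Anal.*, vol. 45, pp. 145–168, 2011.

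[7] X.-C. Cai, M. Sarkis, "A Restricted Additive Schwarz Preconditioner for General Sparse Linear Systems," *SIAM J. Sci. Comput.*, vol. 21, pp. 792–797, 1999.

[8] G. H. Golub, V. Pereyra, "The Differentiation of Pseudo-Inverses and Nonlinear Least Squares Problems Whose Variables Separate," *SIAM J. Numer. Anal.*, vol. 10, pp. 413–432, 1973.

[9] J.-J. Moreau, "Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires," *C. R. Acad. Sci. Paris*, vol. 255, pp. 238–240, 1962.
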